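# Change-Point Localization at All Tolerances Simultaneously, With and Without Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a single procedure can locate a change between two known distributions when it is not told the tolerance $\alpha$ at which it will be judged. The answer is governed by the Bhattacharyya coefficient $\rho$ rather than by the Chernoff information. A linear-time estimator misses by more than $\alpha$ with probability at most $2\rho^{2\alpha+1}$, for every $\alpha$ and every sample size, and no estimator has a tail of smaller order. For non-arithmetic pairs of distributions we also find the optimal leading constant. Under local differential privacy, the same order holds with the smallest coefficient that a private channel can induce, and fully interactive protocols cannot improve it. Our estimator has bounded global sensitivity, so central privacy is obtained by adding Laplace noise to its output. This attains the optimal exponent at every privacy level. Below an explicit privacy threshold the exponent drops and the tail acquires a factor $\alpha$, which we prove is unavoidable.

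## 1 Introduction

### 1.1 Motivation

Suppose that an agency uses patient records to estimate the day on which a water supply became contaminated, and publishes that date. One reader needs it to be right within two days, another within two months. The agency publishes one number, so the whole distribution of its error matters.

Yadav, Cadir, Shkel and Gastpar [19] study this offline change-point detection (CPD) problem for known pre- and post-change distributions with Chernoff information $I$. They show that the generalized likelihood-ratio (GLRT) estimator misses by more than $\alpha$ with probability at most $2e^{-(\alpha+1)I}$. They also show that the minimax error at tolerance $\alpha$ is at least $e^{-2\alpha I-O(\sqrt\alpha)}$. On this basis they design locally private mechanisms that maximize Chernoff information.

These two bounds concern different classes of procedures. The GLRT is one rule that serves every tolerance, whereas the minimax error allows a new rule for each $\alpha$. This leads to our question.

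> *What is the best error tail that a single procedure can guarantee at all tolerances simultaneously, and how does privacy change it?*

Without privacy, the optimal exponent is the Rényi divergence of order $1/2$. It is always larger than $I$, and it is smaller than $2I$ unless the Chernoff parameter equals $1/2$.

### 1.2 Related Work

The error distribution of the GLRT was derived by Hinkley [10], and Hu and Rukhin [11] studied its minimaxity for the probability of error. Verzelen et al. [18] obtain exponential tails for mean changes that are optimal up to a constant in the exponent. For one prescribed tolerance proportional to the sample size, Korostelev [15] and Puhalskii and Spokoiny [16] found the minimax exponent $2I$. To our knowledge, estimators built from the concave majorant of the log-likelihood, as our Algorithm 1 is, go back to [15]. The distinction between procedures tuned to one level and procedures valid at all levels was studied for mean estimation by Devroye et al. [3]. We know of no sharp result of this kind for change points.

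Cummings et al. [2] introduced centrally private CPD. Canonne et al. [1] determined the localization error up to constant factors, using clamped likelihood ratios and couplings. Jacobsen et al. [12] found the exact Kullback–Leibler rate of centrally private testing using an intermediate distribution. We borrow these three tools.

In the local model, Kairouz et al. [14] expressed mechanism design as a linear program, and Ghazi et al. [7] solved it in polynomial time. Joseph et al. [13] showed that interaction does not change the order of the sample complexity of simple testing. The CPD lower bounds of [19] cover non-interactive mechanisms.

### 1.3 Our Contributions

The table gives the optimal tails. The coefficients are defined in Sections 2–4, and $S$ is the range of the log-likelihood ratio.

| Model | Optimal tail | Sense of optimality |
|---|---|---|
| Non-private | $\kappa\rho^{2\alpha+1}$ | exact constant for non-arithmetic pairs, exact order always |
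| $\varepsilon$-LDP, fully interactive | $\rho_{\rm loc}^{2\alpha}$ | exact order |
| Central $\varepsilon$-DP, $\varepsilon>S/2$ | $\rho^{2\alpha}$ | exact order |
| Central $\varepsilon$-DP, $\varepsilon<S/2$ | $\alpha\,\rho_{\rm cen}^{2\alpha}$ | exact order |

- **Non-private CPD.** We estimate the change point by intersecting two tangents to the log-likelihood. A smoothed version attains the constant $\kappa$. We also show that Rényi divergences give the full trade-off between the exponents of late and early errors.
- **Locally private CPD.** The guarantees of [19] have the form $2r^{\alpha+1}(1-r^{\alpha+1}/2)$. We replace the power $\alpha+1$ by $2\alpha+1$, and $r$ by a number $\rho_{\rm loc}\le r$. The result is optimal even if users may be queried repeatedly and in any order.
- **Centrally private CPD.** We give the exact exponent for every $\varepsilon$, and the exact order of the tail for every $\varepsilon\ne S/2$.

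## 2 Background

### 2.1 Notations and Preliminaries

Let $P_0\ne P_1$ be fully supported distributions on a finite alphabet $\mathcal X$. Finiteness is needed only in the local model. The other proofs apply unchanged to positive densities. Write
$$\ell=\log\frac{P_0}{P_1},\qquad \operatorname{osc}h=\sup h-\inf h,\qquad S=\operatorname{osc}\ell .$$
Thus $S$ is the Jeffreys–Rényi divergence of order infinity used in [19].

**Definition 2.1 (Divergences).** For $\lambda\in(0,1)$, let
$$D_\lambda(P\|Q)=\frac1{\lambda-1}\log\sum_xP(x)^\lambda Q(x)^{1-\lambda},\qquad \rho(P,Q)=\sum_x\sqrt{P(x)Q(x)}.$$
We set
$$\rho=\rho(P_0,P_1),\qquad c=-2\log\rho=D_{1/2}(P_0\|P_1),\qquad I=\max_\lambda\,(1-\lambda)D_\lambda(P_0\|P_1).$$

The function being maximized is strictly concave and vanishes at $0$ and $1$. Hence
$$I<c\le 2I,$$
with $c=2I$ exactly when the maximizer is $1/2$.

### 2.2 Problem setting: one estimator for all tolerances

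Let $\mathcal K=\{2,\dots,n\}$. Under $\mathbb P_k$, the observations $x_1,\dots,x_n$ are independent, with law $P_0$ before time $k$ and law $P_1$ from time $k$ on. For a possibly randomized estimator $\widehat k\in\mathcal K$ and an integer $\alpha\ge0$, put
$$\beta(\alpha)=\max_{k\in\mathcal K}\mathbb P_k\big(|\widehat k-k|>\alpha\big).$$

**Definition 2.2 (Achievable tail).** A function $f$ is an *achievable tail* if, for every $n$, one procedure satisfies $\beta(\alpha)\le f(\alpha)$ for all $\alpha\ge0$. It has *optimal order* if some constant multiple of $f$ is achievable and no achievable tail is $o(f)$.

### 2.3 CPD with Local and Central Differential Privacy

Two datasets are *neighbours* if they differ in one entry. Fix $\varepsilon>0$.

**Definition 2.3 (Central $\varepsilon$-DP [6]).** An estimator is $\varepsilon$-DP if the probability of each output changes by a factor of at most $e^\varepsilon$ between neighbours.

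In a local protocol, user $u$ holds $x_u$ and has independent private coins. The analyst queries users adaptively, in any order and any number of times. Messages are discrete and the protocol stops almost surely. Grouping messages by sender shows that a transcript $\tau$ has probability
$$\Pr(\tau\mid x^n)=\prod_{u=1}^ng_{u,\tau}(x_u).\tag{1}$$

**Definition 2.4 ($\varepsilon$-LDP).** The protocol is $\varepsilon$-LDP if (1) changes by a factor of at most $e^\varepsilon$ between neighbours. Equivalently, for every possible transcript, each factor lies in the cone
$$\mathcal C_\varepsilon=\{g:\mathcal X\to(0,\infty)\ :\ \max g\le e^\varepsilon\min g\}.$$

We write $g(P)=\sum_xg(x)P(x)$.

## 3 Non-Private CPD

### 3.1 Minimax lower bound

Let $R=\sqrt{P_0P_1}/\rho$ and $d_\nu=D_{\rm KL}(R\|P_\nu)$ for $\nu\in\{0,1\}$, so that $d_0+d_1=c$. With $X_1,X_2,\dots$ i.i.d. from $P_\nu$, define
$$\Pi_\nu=\sum_{m\ge1}\prod_{u=1}^m\Big(\frac{R(X_u)}{P_\nu(X_u)}\Big)^2,\qquad \Theta_\nu=\mathbb E\Big[\sqrt{1+\Pi_\nu}-\sqrt{\Pi_\nu}\Big],\qquad \kappa=\frac{2\Theta_0\Theta_1}{\sqrt{d_0d_1}} .$$
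Since $\mathbb E\,\Pi_\nu^{1/4}\le\sum_m\rho(R,P_\nu)^m<\infty$, we have $\kappa>0$. Call $(P_0,P_1)$ *non-arithmetic* if neither $\log(R/P_0)$ nor $\log(R/P_1)$ is concentrated on a set of the form $s\mathbb Z$.

**Theorem 3.1.** Let $\kappa'=\kappa$ if the pair is non-arithmetic, and $\kappa'=\kappa\,\frac{c/2}{\sinh(c/2)}$ otherwise. As $n\to\infty$, uniformly over estimators,
$$\sum_{\alpha=1}^n\frac1\alpha\,\frac{\beta(\alpha)}{\rho^{2\alpha+1}}\ \ge\ (\kappa'-o(1))\log n .$$
In particular, every achievable tail satisfies $\limsup_{\alpha\to\infty}f(\alpha)/\rho^{2\alpha+1}\ge\kappa'$.

*Proof sketch.* The difficult datasets follow $P_0$, then $R$ on an interval $[i,j)$, then $P_1$. On such data the estimator must be late for $i$ or early for $j$. Different intervals produce essentially different datasets, so their costs add. The proof is in Appendix A.2.

### 3.2 Two-tangent algorithm: finite sample guarantees

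Call $h:\mathcal X\to\mathbb R$ a *score with rate* $c_h>0$ if
$$\mathbb E_{P_1}e^{h}\le e^{-c_h/2}\quad\text{and}\quad\mathbb E_{P_0}e^{-h}\le e^{-c_h/2}.\tag{2}$$
The function $\ell/2$ is a score with rate $c$.

**Algorithm 1 (Two-tangent CPD).**

1. Input: the dataset and a score $h$ with rate $c_h$.
2. Compute $H_k=\sum_{u<k}h(x_u)$ for $k\in\mathcal K$.
3. Compute
$$T=\frac1{c_h}\Big[\max_{k\in\mathcal K}\Big(H_k+\frac{c_hk}2\Big)-\max_{k\in\mathcal K}\Big(H_k-\frac{c_hk}2\Big)\Big].$$
4. Output the element of $\mathcal K$ nearest to $T$.

The two lines of slopes $\pm c_h/2$ that touch the graph of $H$ from above cross at time $T$.

**Theorem 3.2.** For all $n$, all $k\in\mathcal K$ and all $a>0$,
$$\mathbb P_k(T-k\ge a)\le e^{-c_ha},\qquad\mathbb P_k(T-k\le-a)\le e^{-c_ha}.\tag{3}$$
Changing one observation changes $T$ by at most $(\operatorname{osc}h)/c_h$. With $h=\ell/2$, Algorithm 1 satisfies, for every $\alpha\ge0$,
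$$\beta(\alpha)\le2\rho^{2\alpha+1}\Big(1-\frac{\rho^{2\alpha+1}}2\Big).$$

*Proof sketch.* If $T$ is late, the descending tangent touches $H$ after the change, at a point where a nonnegative supermartingale is large. See Appendix A.3.

To attain the constant $\kappa$, we replace the maxima by sums.

**Algorithm 2 (Smoothed two-tangent CPD).**

1. Prepend $n$ simulated draws from $P_0$ and append $n$ simulated draws from $P_1$.
2. Compute the likelihood $L_k$ of the extended dataset for $k=1-n,\dots,2n+1$.
3. Output the element of $\mathcal K$ nearest to
$$T=\frac1{2c}\log\frac{d_1\sum_kL_ke^{ck}}{d_0\sum_kL_ke^{-ck}} .$$

**Theorem 3.3.** For a non-arithmetic pair, Algorithm 2 satisfies $\beta(\alpha)\le(\kappa+o(1))\rho^{2\alpha+1}$ as $\alpha\to\infty$, uniformly in $n$.

The proof is in Appendix A.4. Unequal slopes favour one kind of error over the other, and they trace out the whole optimal trade-off.

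**Theorem 3.4.** For $p,q>0$, the following are equivalent.

1. There is a constant $C$ such that, for every $n$, some estimator satisfies $\mathbb P_k(\widehat k-k>\alpha)\le Ce^{-p\alpha}$ and $\mathbb P_k(\widehat k-k<-\alpha)\le Ce^{-q\alpha}$ for all $k$ and $\alpha$.
2. For some $\lambda\in(0,1)$, we have $p\le D_\lambda(P_0\|P_1)$ and $q\le D_{1-\lambda}(P_1\|P_0)$.

**Remark 3.5.** The GLRT has exponent exactly $I$, and the best exponent at a prescribed tolerance is $2I$. Appendix A.5 proves Theorem 3.4 and rederives these two classical benchmarks. The factor of two in [19] therefore has two parts. The factor $c/I$ can be recovered by a better estimator. The factor $2I/c$ is the price of not knowing the tolerance.

## 4 Private CPD: minimax lower bounds

### 4.1 Lower bound under $\varepsilon$-LDP

Let
$$\rho_{\rm loc}=\min_W\rho(P_0W,P_1W),\qquad c_{\rm loc}=-2\log\rho_{\rm loc},$$
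where $W$ ranges over $\varepsilon$-LDP channels. Our first step is to find one input distribution that plays the role of $R$ for all mechanisms at once.

**Lemma 4.1.** There is a fully supported distribution $R_{\rm loc}$ on $\mathcal X$ such that
$$\rho_{\rm loc}\,g(R_{\rm loc})\le\sqrt{g(P_0)g(P_1)}\qquad\text{for all }g\in\mathcal C_\varepsilon .$$

**Theorem 4.2.** There is $\eta=\eta(P_0,P_1,\varepsilon)>0$ such that, for every $n$, every $\varepsilon$-LDP protocol and every estimator,
$$\max_{k\in\mathcal K}\mathbb E_k\,e^{c_{\rm loc}|\widehat k-k|}\ge\eta\,n .$$
Consequently, no tail of order $o(\rho_{\rm loc}^{2\alpha})$ is achievable under $\varepsilon$-LDP.

*Proof sketch.* Lemma 4.1 applies to each factor in (1), so interaction does not affect it. The protocol may hide the interval on which users follow $R_{\rm loc}$, so we cannot separate the intervals by estimating them. We separate their costs using record values of the tilted likelihood. Both proofs are in Appendix B.

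### 4.2 Lower bound under central $\varepsilon$-DP

Let
$$\rho_{\rm cen}^2=\min_{\operatorname{osc}h\le\varepsilon}\ \mathbb E_{P_1}e^{h}\cdot\mathbb E_{P_0}e^{-h},\qquad c_{\rm cen}=-2\log\rho_{\rm cen}.$$

**Lemma 4.3.** The minimum is attained by a function $h_\varepsilon$ with $\mathbb E_{P_1}e^{h_\varepsilon}=\mathbb E_{P_0}e^{-h_\varepsilon}=\rho_{\rm cen}$.

- If $\varepsilon\ge S/2$, then $h_\varepsilon=\ell/2$ and $\rho_{\rm cen}=\rho$.
- If $\varepsilon<S/2$, then $h_\varepsilon$ is $\ell/2$ clamped to an interval of length $\varepsilon$. In this case $\operatorname{osc}h_\varepsilon=\varepsilon$ and $\rho<\rho_{\rm cen}<1$.

**Theorem 4.4.** Let $\varepsilon<S/2$. There is $\eta=\eta(P_0,P_1,\varepsilon)>0$ such that, for every $n$ and every $\varepsilon$-DP estimator,
$$\max_{k\in\mathcal K}\mathbb E_k\,e^{c_{\rm cen}|\widehat k-k|}\ge\eta\,n^2 .$$
Consequently, no tail of order $o(\alpha\rho_{\rm cen}^{2\alpha})$ is achievable under $\varepsilon$-DP.

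*Proof sketch.* Each difficult dataset is now replaced by a path of neighbouring datasets. Privacy imposes a cost all along the path, and its length supplies the additional factor $n$. See Appendix C.

For $\varepsilon\ge S/2$ we use Theorem 3.1, which covers all estimators.

## 5 Private CPD: finite sample guarantees

### 5.1 The Bhattacharyya coefficient as a design criterion

Let $W^\star$ attain $\rho_{\rm loc}$. Since $1-\rho(\cdot,\cdot)$ is an $f$-divergence, such a channel can be computed in $O(|\mathcal X|^3)$ time [7, Cor. 3.4].

**Algorithm 3 (Locally private CPD).** Pass each observation through $W^\star$. Run Algorithm 1 on the outputs with the score $\frac12\log(Q_0/Q_1)$, where $Q_\nu=P_\nu W^\star$.

Applying Theorem 3.2 to $(Q_0,Q_1)$ gives the following.

**Corollary 5.1.** Algorithm 3 is non-interactive and $\varepsilon$-LDP. For all $n$ and $\alpha$,
$$\beta(\alpha)\le2\rho_{\rm loc}^{2\alpha+1}\Big(1-\frac{\rho_{\rm loc}^{2\alpha+1}}2\Big).$$

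By Theorem 4.2 this tail has optimal order. The proofs of Theorems 5.4 and 5.7 in [19] show that their constants $\rho_{\rm ARR}$ and $\rho_{\rm BM}$ bound the Bhattacharyya coefficients of two particular channels from above. Hence $\rho_{\rm loc}\le\min(\rho_{\rm ARR},\rho_{\rm BM})$, and Corollary 5.1 improves both theorems at every $\alpha\ge1$.

**Remark 5.2.** For a binary alphabet we also obtain the exact constant. The cone $\mathcal C_\varepsilon$ is then generated by the two columns of randomized response $W$. Therefore (1) equals $\sum_{y^n}W^{\otimes n}(y^n|x^n)K(\tau|y^n)$ for some $K\ge0$. Invertibility of $W^{\otimes n}$ forces $K$ to be a channel, so every protocol is a post-processing of randomized response. If the induced pair is non-arithmetic, Theorems 3.1 and 3.3 give the optimal constant $\kappa(Q_0,Q_1)$.

### 5.2 Private CPD by output perturbation

One observation can move the GLRT across the whole sample. By Theorem 3.2, it moves $T$ by a bounded amount.

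**Algorithm 4 (Centrally private CPD).** Compute $T$ as in Algorithm 1, with the score $h_\varepsilon$ and rate $c_{\rm cen}$. Add Laplace noise of scale $(\operatorname{osc}h_\varepsilon)/(\varepsilon c_{\rm cen})$. Output the nearest element of $\mathcal K$.

**Theorem 5.3.** Algorithm 4 is $\varepsilon$-DP. For all $n$ and $\alpha$,
$$\beta(\alpha)\le\begin{cases}\Big(\dfrac32+c_{\rm cen}\big(\alpha+\tfrac12\big)\Big)\rho_{\rm cen}^{2\alpha+1},&\varepsilon\le S/2,\\[3mm]\dfrac{2\rho^{2\alpha+1}}{1-S^2/(4\varepsilon^2)},&\varepsilon>S/2.\end{cases}$$

The proof is in Appendix C.3.

**Asymptotic cost of privacy.** The optimal exponents in the three models are exactly $c$, $c_{\rm loc}$ and $c_{\rm cen}$. Central privacy leaves the exponent unchanged if and only if $\varepsilon\ge S/2$. With $\delta=d_{\rm TV}(P_0,P_1)$,
$$\varepsilon\delta-\frac{\varepsilon^2}4\le c_{\rm cen}\le\varepsilon\delta,\qquad \delta^2\tanh^2\frac\varepsilon2\le c_{\rm loc}\le\frac{(e^\varepsilon-1)^2\delta^2}4 .$$
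The first pair follows from Hoeffding's lemma and Jensen's inequality. The second follows from two estimates in [19]: $\rho_{\rm BM}^2\le1-\delta^2\tanh^2(\varepsilon/2)$, and every $\varepsilon$-LDP channel induces Chernoff information at most $(e^\varepsilon-1)^2\delta^2/8$. In particular, $c_{\rm loc}\sim c_{\rm cen}^2/4$ as $\varepsilon\to0$.

## 6 Examples

These examples evaluate our formulas and involve no simulation.

**Gaussian shift.** For $N(0,1)$ and $N(\Delta,1)$, we have $I=\Delta^2/8$ and $c=\Delta^2/4$. Algorithm 1 doubles the exponent of the GLRT. The optimal constant satisfies $\kappa\to2/\pi$ as $\Delta\to0$ (Appendix A.6).

**Bernoulli data.** For $\mathrm{Ber}(0.1)$ and $\mathrm{Ber}(0.4)$, a pair used in [19], we have $I\approx0.0678$ and $c\approx0.1347$. The GLRT bound of [19] guarantees $\beta\le10^{-3}$ at $\alpha=112$, and Theorem 3.2 does so at $\alpha=56$. At $\varepsilon=1$ we have $c_{\rm loc}\approx0.0205$, while $c_{\rm cen}=c$ because $S/2=\frac12\log6<1$.

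**An asymmetric pair.** For $\mathrm{Ber}(1/2)$ and $\mathrm{Ber}(p)$ with $p\to0$, both $I$ and $c$ tend to $\log2$. Here, not knowing the tolerance costs almost the whole factor of two.

## 7 Conclusion

When one estimate must serve all tolerances, its best possible error tail is determined by the Bhattacharyya coefficient, or by the local or central private version of that coefficient. The two-tangent estimator attains the optimal exponent in all three models.

We have not determined the leading constant for arithmetic pairs, for local privacy on alphabets with more than two symbols, or for central privacy. At the single value $\varepsilon=S/2$, we know the central exponent, but we only know that the prefactor lies between order $1$ and order $\alpha$.

## A Non-Private Change-Point Detection

### A.1 Tilted likelihoods

Let $L_k=\mathbb P_k(x^n)$, $a_k=\rho^k\sqrt{L_k}$ and $b_k=\rho^{-k}\sqrt{L_k}$. For $i\le j$, let $\mathbb Q_{ij}$ be the product law with marginals $P_0$ before $i$, $R$ on $[i,j)$, and $P_1$ from $j$ on. Denote its expectation by $\mathbb E_{ij}$. Then
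$$\frac{a_{k+1}}{a_k}=\frac{P_0}R(x_k),\qquad\frac{b_{k+1}}{b_k}=\frac R{P_1}(x_k),\qquad b_k=e^{ck}a_k,\qquad a_ib_j=\mathbb Q_{ij}(x^n).\tag{4}$$
Put
$$A_i=\sum_k\frac{a_k^2}{a_i^2},\qquad B_j=\sum_k\frac{b_k^2}{b_j^2}.$$
Let $A_i^r$ and $B_j^r$ be the same sums restricted to $|k-i|\le r$ and $|k-j|\le r$. All four are at least $1$, and $\sum_i1/A_i=\sum_j1/B_j=1$. The method of inserting such a partition of unity before changing measure comes from [17]. The following representation of $\Theta_\nu$ is of the type found in [4].

**Lemma A.1.** Suppose that $i-r,\,j+r\in\mathcal K$ and $j-i>2r$.

(a) Under $\mathbb Q_{ij}$, the variables $A_i^r$ and $B_j^r$ are independent. The means $\Theta_0^r=\mathbb E_{ij}(A_i^r)^{-1/2}$ and $\Theta_1^r=\mathbb E_{ij}(B_j^r)^{-1/2}$ depend only on $r$, and $\Theta_\nu^r\downarrow\Theta_\nu$.

(b) As $r\to\infty$, $\mathbb E_{ij}\big[1-A_i^rB_j^r/(A_iB_j)\big]\to0$, uniformly in $i,j,n$.

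*Proof.* (a) By (4), the two variables depend on disjoint blocks of $2r$ observations, whose laws are fixed. Both increase with $r$. By time reversal it suffices to identify the limit for $\nu=1$.

Let $X_u$ be i.i.d. from $P_1$. Put $Z_m=\prod_{u\le m}(R/P_1)(X_u)$ and $\Sigma_N=\sum_{m=0}^NZ_m^2$. Factoring out $Z_1$, which has mean $1$, gives $\mathbb E\sqrt{\Sigma_N-1}=\mathbb E\sqrt{\Sigma_{N-1}}$. By bounded convergence,
$$\mathbb E\sqrt{\Sigma_N}-\mathbb E\sqrt{\Sigma_{N-1}}=\mathbb E\big[\sqrt{\Sigma_N}-\sqrt{\Sigma_N-1}\big]\to\Theta_1 .$$
On the other hand,
$$\mathbb E\sqrt{\Sigma_N}=\sum_{m=0}^N\mathbb E\big[Z_m(\Sigma_N/Z_m^2)^{-1/2}\big].$$
The factor $Z_m$ changes the law of the first $m$ observations to $R$. The $m$-th term therefore lies between $\Theta_1^N$ and $\Theta_1^{\min(m,N-m)}$. Divide by $N$ and let $N\to\infty$.

(b) By (4), $\mathbb E_{ij}\sqrt{a_k/a_i}$ is a product of $|k-i|$ factors. Each factor is either $\rho(R,P_0)$ or
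$$\mathbb E_{P_1}\sqrt{P_0/R}\le\big(\mathbb E_{P_1}[P_0/R]\big)^{1/2}=\rho .$$
Hence $\mathbb E_{ij}(A_i-A_i^r)^{1/4}\le2\sum_{s>r}\gamma^s$ for a fixed $\gamma<1$. Moreover, $1-A_i^r/A_i\le(A_i-A_i^r)^{1/4}$. The same argument applies to $B_j$. ∎

### A.2 Proof of Theorem 3.1

**Step 1: a Bayes problem.** Let $\sigma=2\sinh(c/2)$. For $t\in\mathbb Z$, define
$$\Lambda(t)=\sum_{1\le\alpha<|t|}\frac{e^{c(\alpha+1/2)}}\alpha .$$
This is nondecreasing in $|t|$, and $\Lambda(t)\sim e^{c|t|}/(\sigma|t|)$ as $|t|\to\infty$. Let
$$G(x^n)=\min_{t\in\mathbb Z}\sum_{k\in\mathcal K}L_k\Lambda(t-k).$$
Inserting the two partitions of unity and using (4),
$$\sum_{\alpha=1}^n\frac{\beta(\alpha)}{\alpha\rho^{2\alpha+1}}\ge\frac1n\sum_k\mathbb E_k\Lambda(\widehat k-k)\ge\frac1n\sum_{x^n}G\ge\frac1n\sum_{i\le j}\mathbb E_{ij}\Big[\frac G{a_ib_jA_iB_j}\Big].\tag{5}$$

**Step 2: the cost of one interval.** Fix $r$, and keep only the pairs covered by Lemma A.1. Put $m=j-i$. In $G$, keep only the indices $k$ within distance $r$ of $i$ or of $j$. After division by $a_ib_j$, the law of the resulting minimum depends only on $m$. The limits as $m\to\infty$ below are therefore uniform in $i$ and $n$.

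Define
$$t_0=\frac1c\log\frac{b_j}{a_i}=i+\frac1c\sum_{u=i}^{j-1}\log\frac R{P_1}(x_u).$$
Under $\mathbb Q_{ij}$, the law of large numbers gives $(t_0-i)/m\to d_1/c$ and $(j-t_0)/m\to d_0/c$ in probability. We also have the identities
$$\sum_{|k-i|\le r}L_ke^{c(t-k)}=a_ib_jA_i^re^{c(t-t_0)},\qquad\sum_{|k-j|\le r}L_ke^{c(k-t)}=a_ib_jB_j^re^{-c(t-t_0)}.$$
Thus, uniformly over integers $t$ with $|t-t_0|\le\sqrt m$,
$$\frac m{a_ib_j}\sum_kL_k\Lambda(t-k)\ge(1-o_P(1))\frac c\sigma\Big[\frac{A_i^r}{d_1}e^{c(t-t_0)}+\frac{B_j^r}{d_0}e^{-c(t-t_0)}\Big].$$
For $t>t_0+\sqrt m$, keep only the term $k=i$ and use monotonicity of $\Lambda$. With probability tending to $1$, the left side is then at least a constant times $e^{c\sqrt m}$ for all such $t$. For $t<t_0-\sqrt m$, use the term $k=j$ in the same way.

The bracket equals $2\sqrt{A_i^rB_j^r/(d_0d_1)}\,\cosh(c(t-t_1))$, where
$$t_1=t_0+\frac1{2c}\log\frac{d_1B_j^r}{d_0A_i^r}.$$
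Let $\chi(y)=\cosh(c\operatorname{dist}(y,\mathbb Z))$. Since the law of $A_i^rB_j^r$ does not depend on $m$, minimizing over all integers $t$ gives
$$\frac{mG}{a_ib_j}\ge(1-o_P(1))\frac{2c}{\sigma\sqrt{d_0d_1}}\sqrt{A_i^rB_j^r}\;\chi(t_1).$$
Both $\chi$ and $(A_i^rB_j^r)^{-1/2}$ are bounded. By Lemma A.1(b),
$$m\,\mathbb E_{ij}\Big[\frac G{a_ib_jA_iB_j}\Big]\ge\frac{2c}{\sigma\sqrt{d_0d_1}}\,\mathbb E_{ij}\Big[\frac{\chi(t_1)}{\sqrt{A_i^rB_j^r}}\Big]-\eta_r-o(1),\tag{6}$$
where $\eta_r\to0$ as $r\to\infty$.

**Step 3: summing over intervals.** There are $(n-m-2r-1)^+$ retained pairs with gap $m>2r$. The weights
$$w_m=\frac{(n-m-2r-1)^+}{nm}$$
are nonincreasing in $m$ and sum to $\log n-O(1)$. Since $\chi\ge1$, the expectation on the right of (6) is at least $\Theta_0\Theta_1$. Substitute in (5), and let $n\to\infty$ and then $r\to\infty$. This proves the theorem with $\kappa'=\kappa c/\sigma$.

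**Step 4: the non-arithmetic case.** Condition on the $4r$ observations that determine $A_i^r$ and $B_j^r$. Modulo $1$, we then have $t_1=y+V_{m-2r}$. Here $y$ is a function of the conditioned observations alone, and $V_l$ is an independent sum of $l$ i.i.d. copies of $c^{-1}\log(R/P_1)(X)$ with $X\sim R$.

For each integer $p\ne0$, the Fourier coefficient $z_p=\mathbb Ee^{2\pi\mathrm ipV_1}$ differs from $1$. Summation by parts gives $\sum_mw_mz_p^{m-2r}=O(1)$. Approximating the continuous periodic function $\chi$ uniformly by trigonometric polynomials, we obtain, uniformly in $y$,
$$\frac1{\log n}\sum_mw_m\,\mathbb E\chi(y+V_{m-2r})\to\int_0^1\chi=\frac\sigma c .$$
This multiplies the constant in Step 3 by $\sigma/c$, which gives $\kappa'=\kappa$. ∎

### A.3 Proof of Theorem 3.2

Let $U$ and $V$ be the first and second maxima in Algorithm 1, and let $j$ attain $U$. Then $U\le V+c_hj$, so $j\ge T$.

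Suppose that $T\ge k+a$. Then $j>k$. Since $V\ge H_k-c_hk/2$,
$$H_j-H_k+\frac{c_h(j-k)}2\ge c_ha .$$
By (2), the exponential of the left side, indexed by $j\ge k$, is a nonnegative $\mathbb P_k$-supermartingale starting at $1$. By Ville's maximal inequality, it reaches $e^{c_ha}$ with probability at most $e^{-c_ha}$. Time reversal gives the other half of (3).

The two events that we have bounded depend on $(x_u)_{u\ge k}$ and on $(x_u)_{u<k}$ respectively, so they are independent. Also, $|\widehat k-k|>\alpha$ implies $|T-k|\ge\alpha+\frac12$. For $h=\ell/2$ this gives $\beta(\alpha)\le1-(1-\rho^{2\alpha+1})^2$.

Finally, changing $h(x_u)$ by $\Delta$ adds $\Delta$ to $H_k$ for $k>u$ and leaves the other values fixed. Each of $U$ and $V$ changes by an amount between $0$ and $\Delta$. Their difference therefore changes by at most $|\Delta|$. ∎

### A.4 Proof of Theorem 3.3

We use the following case of the Kesten–Goldie theorem ([9]; [8, Thm. 4.1]). Let $M_u>0$ be i.i.d., with $\mathbb EM_1^{1/2}=1$, $\mu=\mathbb E[M_1^{1/2}\log M_1]<\infty$, and $\log M_1$ non-arithmetic. Then $\Pi=\sum_{m\ge1}M_1\cdots M_m$ satisfies
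$$\sqrt z\,\Pr(\Pi\ge z)\to\frac2\mu\,\mathbb E\big[\sqrt{1+\Pi}-\sqrt\Pi\big]\qquad(z\to\infty).$$
For $\Pi_\nu$ we have $\mu=2d_\nu$, so
$$\sqrt z\,\Pr(\Pi_\nu\ge z)\to\Theta_\nu/d_\nu.\tag{7}$$
In particular, the left side is bounded on $(0,\infty)$.

Apply the notation of Appendix A.1 to the extended dataset, and fix $r$. We may assume that $n>\alpha\ge r$. If $\widehat k-k>\alpha$, then $T\ge k+\alpha+\frac12$. By (4), this means
$$B_k\ge y^2A_k,\qquad\text{where }y=\sqrt{d_0/d_1}\;\rho^{-(2\alpha+1)} .$$

Since $b_j/b_k=e^{c(j-k)}a_j/a_k$, the terms of $B_k$ with $j\le k+r$ sum to at most $e^{2cr}A_k$. The remaining terms sum to at most $Z^2\Pi_1$. Here $Z=b_{k+r}/b_k$, and $\Pi_1$ is formed from $x_{k+r},x_{k+r+1},\dots$, continued to an infinite i.i.d. sequence. For large $y$, a late error thus implies
$$\Pi_1\ge(y^2-e^{2cr})\,A_k^r/Z^2 .$$

Under $\mathbb P_k$, the variable $\Pi_1$ is independent of $(Z,A_k^r)$, and their joint law does not depend on $n$ or $k$. By (7) and dominated convergence,
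$$\limsup_{\alpha\to\infty}\ \sup_{n,k}\ y\,\mathbb P_k(\widehat k-k>\alpha)\le\frac{\Theta_1}{d_1}\,\mathbb E_k\big[Z(A_k^r)^{-1/2}\big]=\frac{\Theta_1\Theta_0^r}{d_1}.$$
The equality holds because $Z$ changes the law of $x_k,\dots,x_{k+r-1}$ to $R$. Letting $r\to\infty$ bounds the probability of a late error by $(\kappa/2+o(1))\rho^{2\alpha+1}$. Time reversal, which exchanges the indices $0$ and $1$, gives the same bound for early errors. ∎

### A.5 Proof of Theorem 3.4 and Remark 3.5

**Sufficiency.** Take $p=D_\lambda(P_0\|P_1)$ and $q=D_{1-\lambda}(P_1\|P_0)$. Then
$$(1-\lambda)p=\lambda q,\qquad\mathbb E_{P_1}e^{\lambda(\ell+q)}=\mathbb E_{P_0}e^{(1-\lambda)(p-\ell)}=1 .$$
Define
$$T_\lambda=\frac{\max_k(\log L_k+qk)-\max_k(\log L_k-pk)}{p+q}.$$
As in Appendix A.3, the event $T_\lambda-k\ge a>0$ implies that $\sum_{u=k}^{j-1}(\ell(x_u)+q)\ge(p+q)a$ for some $j>k$. By Ville's inequality, its probability is at most $e^{-\lambda(p+q)a}=e^{-pa}$. Similarly, $\mathbb P_k(T_\lambda-k\le-a)\le e^{-qa}$. It remains to round $T_\lambda$.

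**Necessity.** Put $\lambda=p/(p+q)$, so that $(1-\lambda)p=\lambda q$. The laws $\mathbb P_n$ and $\mathbb P_2$ differ in $m=n-2$ coordinates. By data processing,
$$e^{-m(1-\lambda)D_\lambda(P_0\|P_1)}\le\sum_{t\in\mathcal K}\mathbb P_n(\widehat k=t)^\lambda\,\mathbb P_2(\widehat k=t)^{1-\lambda}\le C'(m+1)e^{-m(1-\lambda)p}.$$
Letting $m\to\infty$ gives $p\le D_\lambda(P_0\|P_1)$. For this $\lambda$, that is equivalent to $q\le D_{1-\lambda}(P_1\|P_0)$. ∎

**Prescribed tolerance.** Let $\lambda$ attain $I$, and round $T_\lambda+(\lambda-\frac12)(2\alpha+1)$. The two tail bounds give $\beta(\alpha)\le2e^{-(2\alpha+1)I}$ at this one value of $\alpha$. The exponent matches the lower bound in [19, Thm. 3.1].

**The GLRT.** Take $k=2$ and $m=\alpha+1\le n-2$. Any $m$ numbers with positive sum have a cyclic shift whose last partial sum exceeds all earlier ones, including the empty sum. By exchangeability, the GLRT is late by at least $m$ with probability at least
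$$\frac1m\,P_1^{\otimes m}\Big(\sum_u\ell(X_u)>0\Big).$$
By Cramér's theorem this is $e^{-mI+o(m)}$, which matches [19, Thm. 3.2].

### A.6 The Gaussian constant

Put $s=|\Delta|/2$, so that $d_0=d_1=s^2/2$. With $W$ a standard Brownian motion, we can realize $\Pi_\nu$ as $\sum_{m\ge1}e^{2W(ms^2)-ms^2}$. As $s\to0$,
$$s^2\Pi_\nu\to\int_0^\infty e^{2W(t)-t}\,dt\quad\text{almost surely}.$$
By Dufresne's identity [5], this integral has the law of $N^{-2}$, where $N$ is standard normal. Moreover, $s^2(1+\Pi_\nu)\ge\min_{t\le1}e^{2W(t)-t}$. Dominated convergence therefore gives
$$\frac{\Theta_\nu}s=\mathbb E\,\frac1{\sqrt{s^2(1+\Pi_\nu)}+\sqrt{s^2\Pi_\nu}}\to\frac{\mathbb E|N|}2=\frac1{\sqrt{2\pi}} .$$
Hence $\kappa\to2/\pi$.

## B Locally Private Change-Point Detection

### B.1 Proof of Lemma 4.1

The function $\phi(g)=\sqrt{g(P_0)g(P_1)}$ is concave and homogeneous, hence superadditive. Every $g\in\mathcal C_\varepsilon$ is a nonnegative combination of the staircase vectors $s\in\{1,e^\varepsilon\}^{\mathcal X}$. Splitting the columns of a channel in this way, as in [14], gives
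$$\rho_{\rm loc}=\min\Big\{\sum_s\theta_s\phi(s)\ :\ \theta\ge0,\ \sum_s\theta_ss=\mathbf 1\Big\}.$$
This is less than $1$, because randomized response distinguishes $P_0$ from $P_1$.

By linear programming duality, there is $v\in\mathbb R^{\mathcal X}$ with $\sum_xv(x)=\rho_{\rm loc}$ and $\langle v,s\rangle\le\phi(s)$ for all $s$. Equality holds on the support of an optimal $\theta$. By superadditivity, $\langle v,g\rangle\le\phi(g)$ on all of $\mathcal C_\varepsilon$.

It remains to prove that $v$ is positive. Fix $x$. Some $s$ in the support of $\theta$ has $s(x)=e^\varepsilon$. Indeed, otherwise $\sum_s\theta_s=1$, which forces the support to be $\{\mathbf 1\}$ and gives $\rho_{\rm loc}=1$. Obtain $s'$ from this $s$ by lowering $s(x)$ to $1$. Then
$$(e^\varepsilon-1)v(x)=\langle v,s\rangle-\langle v,s'\rangle\ge\phi(s)-\phi(s')>0 .$$
Take $R_{\rm loc}=v/\rho_{\rm loc}$. ∎

### B.2 Proof of Theorem 4.2

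In this subsection we write $\rho,c,R$ for $\rho_{\rm loc},c_{\rm loc},R_{\rm loc}$. Let $\psi=\phi/\rho$, so that $\psi(g)\ge g(R)$.

**Step 1: a strict inequality for one user.** We claim that there are $\gamma<1$ and distributions $\widetilde R_0,\widetilde R_1$ such that
$$g(R)\sqrt{g(P_\nu)/\psi(g)}\le\gamma\,g(\widetilde R_\nu)\qquad\text{for all }g\in\mathcal C_\varepsilon,\ \nu\in\{0,1\}.\tag{8}$$
By homogeneity, we may restrict to the compact set where $g(P_\nu)=1$. The left side is at most
$$\sqrt{g(R)g(P_\nu)}\le g\Big(\frac{R+P_\nu}2\Big).$$
Equality throughout requires $\psi(g)=g(R)=g(P_\nu)$, which implies $g(P_{1-\nu})=\rho^2g(P_\nu)<g(P_\nu)$. The total gap is therefore bounded away from zero on the closed subset where $g(P_\nu)\le g(P_{1-\nu})$.

For small $\xi>0$, it follows that
$$\widetilde R_\nu=\frac{R+P_\nu}2+\xi(P_\nu-P_{1-\nu})$$
is a distribution and that $g(\widetilde R_\nu)$ strictly exceeds the left side of (8) for every $g$. Compactness now gives $\gamma<1$.

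**Step 2: tilting the transcript.** Let $L_k(\tau)$ be the probability of the transcript when the change point is $k$. Put $a_k=\rho^k\sqrt{L_k}$ and $b_k=\rho^{-k}\sqrt{L_k}$. Let $\mathbb Q_{ij}$ be the law of the transcript when the inputs follow $P_0$ before $i$, $R$ on $[i,j)$, and $P_1$ from $j$ on. Writing $g_u=g_{u,\tau}$, equation (1) gives
$$a_ib_j=\prod_{u<i}g_u(P_0)\prod_{i\le u<j}\psi(g_u)\prod_{u\ge j}g_u(P_1)\ \ge\ \mathbb Q_{ij}(\tau).\tag{9}$$

For $i\le k<j$, we have $b_k/b_j=\prod_{k\le u<j}g_u(P_1)/\psi(g_u)$. By (8), the product $\mathbb Q_{ij}(\tau)\sqrt{b_k/b_j}$ is at most $\gamma^{j-k}$ times the probability of $\tau$ under another product input law. Sum over $\tau$, and argue symmetrically for $a$. For $i\le k\le j$, this gives
$$\mathbb E_{ij}\sqrt{b_k/b_j}\le\gamma^{j-k},\qquad\mathbb E_{ij}\sqrt{a_k/a_i}\le\gamma^{k-i}.\tag{10}$$

**Step 3: records.** Choose an integer $s$ with $\sum_{l\ge1}\gamma^{ls}\le1/16$, and let
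$$\mathcal I=\{i\in\mathcal K\cap s\mathbb Z:i\le n/3\},\qquad\mathcal J=\{j\in\mathcal K\cap s\mathbb Z:j\ge2n/3\}.\tag{11}$$
Call $j\in\mathcal J$ a *record* if $b_j\ge2b_k$ for all smaller $k\in\mathcal J$. Call $i\in\mathcal I$ a *record* if $a_i\ge2a_k$ for all larger $k\in\mathcal I$. By (10) and Markov's inequality, $i$ and $j$ are both records with $\mathbb Q_{ij}$-probability at least $1/2$.

Successive record values at least double, so their sum is at most twice the maximum. With (9), this yields
$$\sum_\tau\max_{\mathcal I}a_i\,\max_{\mathcal J}b_j\ \ge\ \frac14\sum_{i\in\mathcal I,\,j\in\mathcal J}\mathbb Q_{ij}(i,j\text{ are records})\ \ge\ \frac{|\mathcal I||\mathcal J|}8 .$$

**Step 4: the risk.** For every transcript and every output $t$,
$$\sum_{\mathcal I}L_ie^{c(t-i)}+\sum_{\mathcal J}L_je^{c(j-t)}=e^{ct}\sum_{\mathcal I}a_i^2+e^{-ct}\sum_{\mathcal J}b_j^2\ge2\max_{\mathcal I}a_i\,\max_{\mathcal J}b_j .$$
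Summing over transcripts gives
$$(|\mathcal I|+|\mathcal J|)\max_k\mathbb E_ke^{c|\widehat k-k|}\ge|\mathcal I||\mathcal J|/4 .$$
Both sets have size $n/(3s)+O(1)$. This proves the bound for large $n$, and decreasing $\eta$ covers the remaining $n$.

Finally,
$$\mathbb E_ke^{c|\widehat k-k|}\le1+(e^c-1)\sum_{\alpha<n}e^{c\alpha}\beta(\alpha).\tag{12}$$
An achievable tail of order $o(e^{-c\alpha})$ would make the right side $o(n)$, a contradiction. ∎

## C Centrally Private Change-Point Detection

### C.1 Proof of Lemma 4.3

By Cauchy–Schwarz, $\mathbb E_{P_1}e^h\,\mathbb E_{P_0}e^{-h}\ge\rho^2$, with equality exactly when $h-\ell/2$ is constant. This settles the case $\varepsilon\ge S/2$.

Let $\varepsilon<S/2$, and let $h$ be $\ell/2$ clamped to $[z,z+\varepsilon]$. The difference $\mathbb E_{P_1}e^h-\mathbb E_{P_0}e^{-h}$ is continuous in $z$ and runs from $-\infty$ to $+\infty$. Choose $z$ so that the two means have a common value $\bar\rho$. Define the distributions
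$$R_1=P_1e^h/\bar\rho,\qquad R_0=P_0e^{-h}/\bar\rho .$$
Then $R_0/R_1=e^{\ell-2h}$. Since $\operatorname{osc}(\ell/2)>\varepsilon$, we have $\omega=d_{\rm TV}(R_0,R_1)>0$.

Where $R_0>R_1$ we have $h=z+\varepsilon$, and where $R_1>R_0$ we have $h=z$. Thus $\operatorname{osc}h=\varepsilon$. Moreover, a maximal coupling of $X\sim R_1$ and $X'\sim R_0$ satisfies
$$h(X')-h(X)=\varepsilon\,\mathbf 1\{X\ne X'\}.\tag{13}$$
For any $g$ with $\operatorname{osc}g\le\varepsilon$, Jensen's inequality and (13) give
$$\mathbb E_{P_1}e^g\,\mathbb E_{P_0}e^{-g}=\bar\rho^2\,\mathbb Ee^{(g-h)(X)}\,\mathbb Ee^{(h-g)(X')}\ge\bar\rho^2 .$$
Hence $\bar\rho=\rho_{\rm cen}$. It exceeds $\rho$ because $h-\ell/2$ is not constant. Taking $g$ to be a small positive multiple of $\mathbf 1\{P_0>P_1\}$ shows that it is less than $1$. ∎

### C.2 Proof of Theorem 4.4

Write $\rho,c,h$ for $\rho_{\rm cen},c_{\rm cen},h_\varepsilon$. For an $\varepsilon$-DP estimator, let $F_\pm(x)=\mathbb E[e^{\pm c\widehat k}\mid x]$.

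**Lemma C.1.** If the datasets $x$ and $x'$ differ in $N$ entries, then
$$\sqrt{F_+(x)F_-(x')}\ge\frac{\varepsilon N}4\,e^{-\varepsilon(N+1)/2}.$$

*Proof.* Assume $N\ge1$. Let $\mu$ and $\mu'$ be medians of $\widehat k$ given $x$ and $x'$, and put $w=c(\mu'-\mu)$.

Suppose first that $w\le\varepsilon N/2$. The definition of a median gives
$$\sqrt{F_+(x)F_-(x')}\ge\tfrac12e^{-w/2}\ge\tfrac12e^{\varepsilon N/4}e^{-\varepsilon N/2},$$
and the claim follows from $e^y\ge2y$.

Now suppose that $w>\varepsilon N/2$. Join the datasets by a path of neighbours $x=x^0,\dots,x^N=x'$. For each $t\in(\mu,\mu')$, there is $l\in\{1,\dots,N\}$ with
$$\Pr(\widehat k>t\mid x^{l-1})\le\tfrac12\le\Pr(\widehat k>t\mid x^l).$$
Applying privacy along the two parts of the path,
$$\Pr(\widehat k>t\mid x)\,\Pr(\widehat k\le t\mid x')\ge\tfrac12e^{-\varepsilon l}\cdot\tfrac12e^{-\varepsilon(N-l+1)}=\tfrac14e^{-\varepsilon(N+1)} .$$
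We also have
$$F_+(x)=\int ce^{ct}\Pr(\widehat k>t\mid x)\,dt,\qquad F_-(x')=\int ce^{-ct}\Pr(\widehat k\le t\mid x')\,dt .$$
Restrict both integrals to $(\mu,\mu')$ and apply Cauchy–Schwarz. This gives $\sqrt{F_+(x)F_-(x')}\ge\frac w2e^{-\varepsilon(N+1)/2}$, which proves the claim. ∎

We now prove the theorem. Take $R_0$, $R_1$ and $\omega$ from Appendix C.1. Since $h$ is not constant, $\gamma=\max_\nu\rho(R_\nu,P_\nu)<1$. Define the grids $\mathcal I,\mathcal J$ by (11) with this $\gamma$.

Let $E_j$ be the set of datasets for which $j$ is the unique maximizer of $H_k+ck/2$ over $\mathcal J$. Let $E_i'$ be the set for which $i$ is the unique maximizer of $H_k-ck/2$ over $\mathcal I$. Within each of these two families, the sets are disjoint.

Fix $i\in\mathcal I$ and $j\in\mathcal J$, and build two random datasets $X,X'$. They share independent $P_0$ observations before $i$ and independent $P_1$ observations from $j$ on. On $[i,j)$, their entries are independent maximal couplings of $R_1$ and $R_0$. Their Hamming distance $N$ is binomial with parameters $j-i\ge n/3$ and $\omega$.

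We have $h+c/2=\log(R_1/P_1)$ and $h-c/2=\log(P_0/R_0)$. Markov's inequality applied to square roots of likelihood ratios shows that each of $\Pr(X\notin E_j)$ and $\Pr(X'\notin E_i')$ is at most $2\sum_{l\ge1}\gamma^{ls}\le1/8$. For large $n$, the event
$$\Omega=\{X\in E_j,\ X'\in E_i',\ N\ge\omega n/6\}$$
therefore has probability at least $1/2$.

The density of $\mathbb P_i$ with respect to the law of $X$ is $\rho^{j-i}e^{-\sum h(X_u)}$. The density of $\mathbb P_j$ with respect to the law of $X'$ is $\rho^{j-i}e^{\sum h(X_u')}$. Both sums run over $[i,j)$. By (13), the geometric mean of these densities is $e^{-c(j-i)/2}e^{\varepsilon N/2}$. The arithmetic–geometric mean inequality and Lemma C.1 now give
$$\mathbb E_i\big[e^{c(\widehat k-i)};E_j\big]+\mathbb E_j\big[e^{c(j-\widehat k)};E_i'\big]\ge2\,\mathbb E\Big[e^{\varepsilon N/2}\sqrt{F_+(X)F_-(X')};\,\Omega\Big]\ge\frac{\varepsilon\omega e^{-\varepsilon/2}}{24}\,n .$$

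Sum over $i$ and $j$. By disjointness,
$$(|\mathcal I|+|\mathcal J|)\max_k\mathbb E_ke^{c|\widehat k-k|}\ge|\mathcal I||\mathcal J|\,\frac{\varepsilon\omega e^{-\varepsilon/2}}{24}\,n .$$
This gives the bound $\eta n^2$, after decreasing $\eta$ to cover small $n$. By (12), an achievable tail of order $o(\alpha e^{-c\alpha})$ would make the same maximum $o(n^2)$, a contradiction. ∎

### C.3 Proof of Theorem 5.3

Privacy follows from the sensitivity bound in Theorem 3.2 and the Laplace mechanism [6].

Write $c=c_{\rm cen}$ and $a=\alpha+\frac12$, and let $Z$ be the noise. Conditioning on $Z$ and using (3),
$$\beta(\alpha)\le2\,\mathbb E\min\{1,e^{-c(a-Z)}\}.$$

If $\varepsilon\le S/2$, then $Z$ has density $\frac c2e^{-c|z|}$. The ranges $z<0$, $0\le z\le a$ and $z>a$ contribute $\frac14e^{-ca}$, $\frac{ca}2e^{-ca}$ and $\frac12e^{-ca}$ to the expectation. Hence $\beta(\alpha)\le(\frac32+ca)e^{-ca}$.

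If $\varepsilon>S/2$, then $Z$ has scale $S/(2\varepsilon c)$. Hence
$$\beta(\alpha)\le2e^{-ca}\,\mathbb Ee^{cZ}=\frac{2e^{-ca}}{1-S^2/(4\varepsilon^2)} .$$

In both cases $e^{-ca}=\rho_{\rm cen}^{2\alpha+1}$. ∎
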